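# Restarts Alone Give the Ergodic Peaceman–Rachford Splitting Method the Optimal $O(1/N)$ KKT Residual Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Peaceman–Rachford (PR) splitting method with semi-proximal terms, restarted from its uniform ergodic average, reduces the Karush–Kuhn–Tucker (KKT) residual of a convex optimization problem to $O(1/N)$ in $N$ iterations. No anchoring, momentum, regularization or error bound is used. Without restarts, the worst-case order is $N^{-1/2}$. The acceleration comes from epochs of decreasing length, which can be prescribed or generated by a parameter-free rule. Among prescribed schedules, $\Theta(\log N)$ restarts are necessary and sufficient, and nondecreasing epoch lengths cannot improve on $N^{-3/4}$.

## 1 Introduction

Let $\mathbb X$, $\mathbb Y$ and $\mathbb Z$ be Euclidean spaces. We study the effect of restarts on the ergodic PR splitting method for the convex optimization problem (COP)

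$$
\min_{y\in\mathbb Y,\ z\in\mathbb Z}\ f_1(y)+f_2(z)\quad\text{s.t.}\quad B_1y+B_2z=c. \tag{1}
$$

Here $f_1,f_2$ are proper closed convex functions, $B_1,B_2$ are linear maps into $\mathbb X$, and $c\in\mathbb X$. For $\sigma>0$, put

$$
L_\sigma(y,z;x)=f_1(y)+f_2(z)+\langle x,B_1y+B_2z-c\rangle+\tfrac\sigma2\|B_1y+B_2z-c\|^2 .
$$

We measure the accuracy of $w=(y,z,x)\in\mathbb W:=\mathbb Y\times\mathbb Z\times\mathbb X$ by the KKT residual

$$
\mathcal R(w)=\big(y-\operatorname{Prox}_{f_1}(y-B_1^*x),\ \ z-\operatorname{Prox}_{f_2}(z-B_2^*x),\ \ c-B_1y-B_2z\big).
$$

Algorithm 1 is the preconditioned alternating direction method of multipliers (pADMM) studied by Chen, Sun, Yuan, Zhang and Zhao [5], restarted from its ergodic average. The choices $\rho=2$ and $\rho=1$ give the semi-proximal versions of the PR and Douglas–Rachford methods [14].

> **Algorithm 1** The restarted ergodic pADMM for COP (1)
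>
> Input: self-adjoint $\mathcal T_1,\mathcal T_2\succeq0$, $\sigma>0$, $\rho\in[1,2]$, a point $w^{[0]}\in\mathbb W$, and epoch lengths $m_1,\dots,m_K$.
>
> For $j=1,\dots,K$, set $w^0=w^{[j-1]}$ and perform, for $t=0,\dots,m_j-1$:
>
> - Step 1. $\bar z^t=\arg\min_z\{L_\sigma(y^t,z;x^t)+\frac12\|z-z^t\|^2_{\mathcal T_2}\}$.
> - Step 2. $\bar x^t=x^t+\sigma(B_1y^t+B_2\bar z^t-c)$.
> - Step 3. $\bar y^t=\arg\min_y\{L_\sigma(y,\bar z^t;\bar x^t)+\frac12\|y-y^t\|^2_{\mathcal T_1}\}$.
> - Step 4. $w^{t+1}=(1-\rho)w^t+\rho\bar w^t$, where $\bar w^t=(\bar y^t,\bar z^t,\bar x^t)$.
>
> End the epoch by setting $w^{[j]}=\frac1{m_j}\sum_{t=0}^{m_j-1}\bar w^t$.

The total number of iterations is $N=m_1+\dots+m_K$.

Using Baillon's theorem [3], Chen et al. [5] proved that the unrestarted averages converge even when $\rho=2$. They also extended the $O(1/N)$ bound of Monteiro and Svaiter [15], which is stated with $\varepsilon$-subdifferentials. For $\mathcal R$ itself, that bound gives only $O(N^{-1/2})$ [6]. The same authors later showed that this order is attained by the averaged ADMM, and by its linearized version on linear programs [7].

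The Halpern iteration does achieve $O(1/N)$ [12, 13, 17], which is the optimal order [7, 16]. It agrees with uniform averaging for affine maps [6]. The gap between averaging and anchoring is therefore a nonlinear phenomenon.

In computations, restarts greatly improve ergodic sequences [1, 5], and [5] ends by asking why this happens for the PR splitting method. The available explanations for related methods rely on sharpness or another error bound [2, 9, 11]. Their constants depend on the instance, and they give no uniform $O(1/N)$ bound on $\mathcal R$.

In this paper, we show that restarts close the gap without any such condition.

1. The explicit epoch lengths $\lceil n/i^2\rceil$ give $\|\mathcal R(w^{[K]})\|=O(1/N)$ (Theorem 1 and Corollary 1).
2. A computable merit function does not increase from one epoch to the next, even if the epoch is shortened by a fixed fraction (Proposition 2). This gives the same rate with $O(\log N)$ restarts. It also gives a parameter-free rule with rate $O(1/N)$ uniformly, $o(1/N)$ on each instance, and a linear rate under an error bound (Theorems 2 and 3).
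3. No prescribed schedule with a bounded number of restarts improves on $N^{-1/2}$. None with nondecreasing lengths improves on $N^{-3/4}$ (Theorem 4).

These results answer the question of [5] in terms of worst-case complexity. They do not analyze the particular restart heuristic tested there. Our constants are absolute, but they are not optimized and are far larger than that of the Halpern iteration.

Section 2 proves the upper bounds for the degenerate proximal point algorithm (dPPA), and Section 3 transfers them to the PR splitting method. Section 4 contains the lower bounds, and Section 5 concludes.

**Notation.** For a self-adjoint $\mathcal M\succeq0$, we write $\|w\|_{\mathcal M}=\langle w,\mathcal Mw\rangle^{1/2}$, and $\operatorname{dist}_{\mathcal M}$ is the associated distance. The proximal mapping of $f$ is $\operatorname{Prox}_f$. The letter $C$ denotes a positive absolute constant whose value may change from line to line.

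## 2 Iteration complexity of the restarted ergodic dPPA

Let $\mathcal T$ be a maximal monotone operator on $\mathbb W$ with a zero $w^*$. Let $\mathcal M$ be an admissible preconditioner [4]: it is self-adjoint and positive semidefinite, and $\widehat{\mathcal T}=(\mathcal M+\mathcal T)^{-1}\mathcal M$ is single-valued and defined everywhere. **In this section, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the seminorm and semi-inner product induced by $\mathcal M$.**

For $\rho\in[1,2]$, the dPPA is

$$
\bar w^t=\widehat{\mathcal T}w^t,\qquad w^{t+1}=Fw^t,\qquad F:=(1-\rho)\mathcal I+\rho\widehat{\mathcal T}.
$$

Since $\mathcal M(w-\widehat{\mathcal T}w)\in\mathcal T(\widehat{\mathcal T}w)$, monotonicity makes $\widehat{\mathcal T}$ firmly nonexpansive for $|\cdot|$. Hence $F$ is nonexpansive. Set

$$
\operatorname{res}(w)=|w-\widehat{\mathcal T}w|,\qquad R_0=|w^{[0]}-w^*|,\qquad \theta=1/\rho\in[\tfrac12,1].
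$$

Because $\bar w^t=(1-\theta)w^t+\theta w^{t+1}$, we use the weighted sums

$$
\sum\nolimits^{\prime}_{[i,j]}g_t:=\sum_{t=i}^{j-1}\big((1-\theta)g_t+\theta g_{t+1}\big).
$$

The weights are $1-\theta,1,\dots,1,\theta$, with total $j-i$, and these sums are additive over adjacent intervals. An epoch of length $m$ is the map

$$
E_m(w)=\frac1m\sum\nolimits^{\prime}_{[0,m]}F^tw,
$$

and the restarted ergodic dPPA is $w^{[j]}=E_{m_j}(w^{[j-1]})$. Each $E_m$ is nonexpansive and fixes the zeros of $\mathcal T$. Also, $E_1=\widehat{\mathcal T}$.

Our first result compares consecutive epochs through the quantity

$$
U_m(w)=\sum\nolimits^{\prime}_{[0,m]}|F^tw-E_m(w)|^2 .
$$

**Proposition 1.** *Let $1\le p\le m$, $w\in\mathbb W$, $w^+=E_m(w)$, $w^{++}=E_p(w^+)$ and $d=|w^+-w|$.*

*(a) For $0\le s\le m$, we have $|F^sw^+-w^+|^2\le 8sd^2/m$. In particular,*

$$
\operatorname{res}(w^+)^2\le 8d^2/m\quad\text{and}\quad U_p(w^+)\le8pd^2.
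$$

*(b) If $p<m$, then $U_p(w^+)\le U_m(w)$ and*

$$
\frac{|w^{++}-w^+|}{p}\le\frac dm+\frac{m-p}{mp}\sqrt{\frac{U_m(w)-U_p(w^+)}{p}} .
$$

*Proof.* Put

$$
a_t=F^tw-w^+,\qquad b_t=F^tw^+-w^+. \tag{2}
$$

Then $|a_0|=d$, $b_0=0$ and $\sum^{\prime}_{[0,m]}a_t=0$. Nonexpansiveness gives

$$
|b_t-a_{t+s}|\le|a_s|,\qquad |b_t-b_{t+s}|\le|b_s|\qquad(t,s\ge0). \tag{3}
$$

(a) If $m=1$, then $|b_1|\le d+|a_1|=d/\theta\le2d$. For $m\ge2$, we use the summation familiar from proofs of Baillon's theorem:

$$
\sum_{s=1}^m|b_{t+1}-a_s|^2\le\sum_{s=0}^{m-1}|b_t-a_s|^2 .
$$

Here $\sum_{s=1}^ma_s=(1-\theta)(a_m-a_0)$ and $\sum_{s=0}^{m-1}a_s=-\theta(a_m-a_0)$. With $\hat b=(1-\theta)b_{t+1}+\theta b_t$, expansion gives

$$
m(|b_{t+1}|^2-|b_t|^2)\le|a_0-\hat b|^2-|a_m-\hat b|^2\le2d^2+2(1-\theta)|b_{t+1}|^2+2\theta|b_t|^2 .
$$

Thus $d^2+|b_t|^2$ grows in each step by a factor of at most

$$
\frac{m+2\theta}{m-2+2\theta}\le\frac{m+1}{m-1}\le9^{1/m}.
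$$

By convexity, $|b_s|^2\le(9^{s/m}-1)d^2\le8sd^2/m$. The two consequences follow from $\operatorname{res}(w^+)=\theta|b_1|$ and $U_p(w^+)\le\sum^{\prime}_{[0,p]}|b_t|^2$.

(b) Let $k=m-p$, $\bar b=w^{++}-w^+$ and $g=k^{-1}\sum^{\prime}_{[p,m]}a_\tau$. To the inequality $|b_t-a_\tau|^2\le|a_{\tau-t}|^2$, apply $\sum^{\prime}_{[0,p]}$ in $t$ and $k^{-1}\sum^{\prime}_{[p,m]}$ in $\tau$.

On the right, each $|a_s|^2$ receives weight at most one. For $s=0$ and $s=m$, the weight is $\theta(1-\theta)/k$. The right side is therefore at most $U_m(w)$. The variance identity and Jensen's inequality on the left give

$$
U_p(w^+)+p|\bar b-g|^2\le U_m(w).
$$

Moreover,

$$
\sum\nolimits^{\prime}_{[0,p]}(b_t-a_t)=p\bar b+kg=m\bar b-k(\bar b-g).
$$

By (3), this vector has seminorm at most $pd$. Hence $m|\bar b|\le pd+k|\bar b-g|$, and (b) follows. ∎

Part (b) charges any increase of the displacement per iteration to the decrease of $U$. These decreases telescope, which is enough for the optimal rate.

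**Theorem 1.** *For an integer $n\ge1$, let $n=m_1>\dots>m_K=1$ be the distinct values of $\lceil n/i^2\rceil$, $i=1,2,\dots$. Then $N\le3n$, $w^{[K]}=\widehat{\mathcal T}w^{[K-1]}$, and*

$$
\operatorname{res}(w^{[K-1]})\le CR_0/N .
$$

*Proof.* We have $N\le\pi^2n/6+\lceil\sqrt n\rceil\le3n$. Consecutive lengths are $m_j=\lceil n/i^2\rceil$ and $m_{j+1}=\lceil n/(i+1)^2\rceil$ for some $i$. Hence

$$
m_j\le4m_{j+1},\qquad k_j:=m_j-m_{j+1}\le1+\frac{6m_{j+1}}{i+1}\le1+6m_{j+1}\sqrt{\frac{m_{j+1}}n}. \tag{4}
$$

Define

$$
\Delta_0=\frac{2R_0}n,\qquad \Delta_j=\frac{|w^{[j]}-w^{[j-1]}|}{m_j},\qquad \Delta_j^*=\max_{l\le j}\Delta_l,\qquad V_j=U_{m_j}(w^{[j-1]}).
$$

The first orbit stays within $R_0$ of $w^*$, so $\Delta_1\le\Delta_0$ and $V_1\le nR_0^2$. Together with Proposition 1(a) and (4), this gives $V_j\le128m_j^3\Delta_{j-1}^2$ for every $j\ge1$.

Let $P\le n$ be a power of two, and put $h_P=1/P+\sqrt{P/n}$. The indices $j\ge1$ with $P\le m_{j+1}<2P$, if there are any, form an interval $[j_1,j_2]$. By (4),

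$$
m_{j_1}\le8P,\qquad \sum_{j=j_1}^{j_2}k_j^2\le8P\max_{j_1\le j\le j_2}k_j\le CP^2h_P .
$$

Sum Proposition 1(b) over this interval and over its initial segments. The Cauchy–Schwarz inequality yields

$$
\Delta^*_{j_2+1}\le\Delta^*_{j_1}+P^{-5/2}\Big(\sum_{j=j_1}^{j_2}k_j^2\Big)^{1/2}V_{j_1}^{1/2}\le\big(1+C\sqrt{h_P}\big)\Delta^*_{j_1}.
$$

The sum $\sum_P\sqrt{h_P}\le\sum_P\big(P^{-1/2}+(P/n)^{1/4}\big)$ is bounded by an absolute constant. Multiplying over $P$ gives $\Delta_K\le C\Delta_0$. Since $m_K=1$, we have $\Delta_K=\operatorname{res}(w^{[K-1]})$. ∎

To use fewer restarts and to choose them adaptively, we need a comparison without any loss. Let

$$
\mu_m=\frac1m\sum\nolimits^{\prime}_{[0,m]}t=\frac{m-1}2+\theta,\qquad D_m(w)=\frac{|E_m(w)-w|}{\mu_m}.
$$

Up to normalization, $D_m$ is the distance-based merit function of Hinder and Lubin [11], who use it under an error bound. Since $m/2\le\mu_m\le m$, nonexpansiveness of $E_m$ and Proposition 1(a) give

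$$
D_m(w)\le\frac4m\operatorname{dist}_{\mathcal M}(w,\mathcal T^{-1}(0)),\qquad \operatorname{res}(E_m(w))\le\sqrt{8m}\,D_m(w). \tag{5}
$$

**Proposition 2.** *There is an absolute integer $\kappa\ge24$ such that, for all $w\in\mathbb W$ and all positive integers $p,m$ with $(1-1/\kappa)m\le p\le m$,*

$$
D_p(E_m(w))\le D_m(w).
$$

Equality holds when $F$ acts as a translation. The proof measures how far the two orbits are from such a uniform motion.

*Proof.* The case $p=m$ is the nonexpansiveness of $E_m$. Let $1\le k:=m-p\le m/\kappa$. Then $m\ge24$ and $p\ge23m/24$. None of the constants below depends on $\kappa$.

Use the notation (2), and put $\mu=\mu_m$, $L=2\mu\in[m,m+1]$ and $v=(w^{++}-w^+)/\mu_p$. Suppose, for a contradiction, that $d<\mu|v|$. Define

$$
\alpha_t=a_t-(t-\mu)v,\qquad \beta_t=b_t-tv,
$$

$$
\chi_t=L\langle v,\alpha_t\rangle,\qquad\psi_t=L\langle v,\beta_t\rangle,\qquad\xi_t=\chi_t-\psi_t .
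$$

Then $\beta_0=0$, $\sum^{\prime}_{[0,m]}\alpha_t=0$ and $\sum^{\prime}_{[0,p]}\beta_t=0$. Since $|\mu v+\beta_t-\alpha_t|=|b_t-a_t|\le d<\mu|v|$, we have

$$
|\beta_t-\alpha_t|^2<\xi_t\qquad(t\ge0). \tag{6}
$$

Let $S=\sum_{t=1}^p\xi_t>0$ and $Q=\sum_{t=1}^p|\beta_t|^2$. The two zero-sum identities and $\theta\ge1/2$ imply

$$
\frac S2\le\sum\nolimits^{\prime}_{[0,p]}\xi_t=-\sum\nolimits^{\prime}_{[p,m]}\chi_\tau . \tag{7}
$$

We shall show that the right side is at most $CkS/m$. For $\tau=t+s$, squaring the two inequalities in (3) gives

$$
\Big(1-\frac{2s}L\Big)(\psi_t+\chi_s-\chi_\tau)+|\beta_t-\alpha_\tau|^2\le|\alpha_s|^2, \tag{8}
$$

$$
-\frac{2s}L(\psi_t+\psi_s-\psi_\tau)+|\beta_t-\beta_\tau|^2\le|\beta_s|^2. \tag{9}
$$

*Step 1: $Q\le CS$.* Consider pairs $t,s\ge1$ with $\tau=t+s\le p$. By (6),

$$
|\beta_t-\alpha_\tau|^2\ge|\beta_t-\beta_\tau|^2-2(|\beta_t|+|\beta_\tau|)\sqrt{\xi_\tau},
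$$

$$
|\alpha_s|^2\le|\beta_s|^2+2|\beta_s|\sqrt{\xi_s}+\xi_s .
$$

Add $\lambda$ times (8) to $1-\lambda$ times (9), where $\lambda\in[0,1]$. Using $|1-2s/L|\le1$ and Young's inequality with a parameter $\eta\in(0,1]$, we obtain

$$
\begin{aligned}
&\Big(\lambda-\frac{2s}L\Big)(\psi_t+\psi_s-\psi_\tau)+|\beta_t-\beta_\tau|^2-|\beta_s|^2\\
&\qquad\le\eta\big(|\beta_t|^2+|\beta_s|^2+|\beta_\tau|^2\big)+\frac3\eta(\xi_s+\xi_\tau).
\end{aligned} \tag{10}
$$

Over any set of these pairs, the right sides sum to at most $m\Omega$, where $\Omega=3\eta Q+6S/\eta$.

First take $\lambda=\tau/L$ and sum over all pairs. The first term of (10) is antisymmetric in $(t,s)$, so it cancels. The other terms on the left sum to

$$
pQ-\Big|\sum_{t=1}^p\beta_t\Big|^2-\sum_{s=1}^p(p-s)|\beta_s|^2=\sum_{s=1}^ps|\beta_s|^2-(1-\theta)^2|\beta_p|^2 .
$$

Hence $\sum_{s=1}^ps|\beta_s|^2\le2m\Omega$, and $Q':=\sum_{m/4<s\le p}|\beta_s|^2\le8\Omega$.

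Next take $\lambda=2s/L$ for $1\le t\le m/4<s\le m/2$. The first term of (10) now vanishes. There are at least $m/5$ such values of $s$. Summing $|\beta_t|^2\le2|\beta_\tau|^2+2|\beta_t-\beta_\tau|^2$ over these pairs gives

$$
\frac m5(Q-Q')\le mQ'+2m\Omega .
$$

Thus $Q\le58\Omega$. Choosing $\eta=1/348$ and using (6), we conclude that

$$
Q\le CS,\qquad\sum_{t=1}^p|\alpha_t|^2\le2Q+2S\le CS. \tag{11}
$$

*Step 2: a lower bound on $\Psi_j:=\sum_{t=1}^j\psi_t$.* Put $v_j=\frac2{j(j+1)}\sum_{t=1}^jb_t$. Summing $|b_{j+1}-b_t|^2\le|b_{j+1-t}|^2$ over $1\le t\le j$ gives

$$
j|b_{j+1}|^2\le2\Big\langle b_{j+1},\sum_{t=1}^jb_t\Big\rangle,\qquad\text{so}\qquad \frac{|b_{j+1}|}{j+1}\le|v_j| .
$$

The vector $v_{j+1}$ is a convex combination of $v_j$ and $b_{j+1}/(j+1)$. Likewise, $v$ is a convex combination of $v_{p-1}$ and $b_p/p$. Hence $|v|\le|v_j|$ for $1\le j<p$. Since $v_j=v+\frac2{j(j+1)}\sum_{t=1}^j\beta_t$, squaring gives

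$$
\Psi_j\ge-\frac{L}{j(j+1)}\Big|\sum_{t=1}^j\beta_t\Big|^2\ge-\frac{LQ}{j+1}\qquad(1\le j<p). \tag{12}
$$

*Step 3: a lower bound on $\chi_\tau$.* Let $m/4\le\tau\le3m/4$. Sum (8) over $t+s=\tau$ with $t,s\ge1$, drop the squares on the left, and write $\chi_s=\psi_s+\xi_s$. By symmetry in $(t,s)$ and (11),

$$
\Big(1-\frac\tau L\Big)\big(2\Psi_{\tau-1}-(\tau-1)\chi_\tau\big)\le S+\sum_{s=1}^p|\alpha_s|^2\le CS .
$$

Here $1-\tau/L\ge1/4$ and $\tau-1\ge m/5$. Therefore (11) and (12) give

$$
\chi_\tau\ge-CS/m\qquad(m/4\le\tau\le3m/4). \tag{13}
$$

Now let $p\le\tau\le m$. For each integer $s\in[m/4,m/3]$, the index $t=\tau-s$ lies in $[m/4,3m/4]$, and $1-2s/L\ge1/3$. By (8),

$$
\chi_\tau\ge\chi_t+\chi_s-\xi_t-3|\alpha_s|^2 .
$$

There are at least $m/24$ such values of $s$. Averaging over them and using (11) and (13) gives $\chi_\tau\ge-C_1S/m$, with an absolute constant $C_1$.

Finally, (7) yields $S/2\le C_1kS/m\le C_1S/\kappa$. This contradicts $S>0$ when $\kappa>2C_1$. ∎

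**Theorem 2.** *Let $m_1=n$, and let $m_{j+1}=m_j-\lfloor m_j/\kappa\rfloor$ as long as $m_j\ge\kappa$. After the first epoch of length less than $\kappa$, finish with an epoch of length one. Then*

$$
K\le C\log N\qquad\text{and}\qquad\operatorname{res}(w^{[K-1]})\le CR_0/N.
$$

*Proof.* For $m\ge\kappa$, we have $\lfloor m/\kappa\rfloor\ge m/(2\kappa)$. The lengths thus decrease geometrically, so $N\le2\kappa n+1$ and $K\le C\log N$. Proposition 2 and the first inequality in (5) give $D_{m_j}(w^{[j-1]})\le4R_0/n$ for $j\le K-1$. Since $m_{K-1}<\kappa$, the second inequality in (5) gives $\operatorname{res}(w^{[K-1]})\le4\sqrt{8\kappa}\,R_0/n$. ∎

Neither $\kappa$ nor the horizon has to be known. If we restart whenever $D_m$ reaches a fixed threshold, Proposition 2 forces the epochs to shrink. We assume below that $\operatorname{res}(w^{[0]})>0$, since otherwise $\widehat{\mathcal T}w^{[0]}$ is a zero of $\mathcal T$.

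> **Algorithm 2** A parameter-free restart rule
>
> Set $w_0=w^{[0]}$ and $\delta_0=\operatorname{res}(w_0)$, and output $\widehat{\mathcal T}w_0$. For stages $i=1,2,\dots$:
>
> - Step 1. Set $\delta_i=\delta_{i-1}/2$ and $w=w_{i-1}$.
> - Step 2. Run an epoch from $w$ until the first $m\ge1$ with $D_m(w)\le\delta_i$. Replace $w$ by $E_m(w)$.
> - Step 3. If this epoch is the first of the stage, or is shorter than the preceding one, return to Step 2. Otherwise set $w_i=w$ and output $\widehat{\mathcal T}w_i$.

**Theorem 3.** *Every stage of Algorithm 2 is finite. Let $\widehat{\mathcal T}w_{i(N)}$ be the latest output after $N\ge1$ evaluations of $\widehat{\mathcal T}$.*

*(a) For every $N$, we have $\operatorname{res}(w_{i(N)})\le CR_0/N$.*

*(b) If $(\mathcal M+\mathcal T)^{-1}$ is Lipschitz continuous, then the outputs converge to a zero of $\mathcal T$, and $\operatorname{res}(w_{i(N)})=o(1/N)$.*

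*(c) If $\operatorname{dist}_{\mathcal M}(w_i,\mathcal T^{-1}(0))\le\nu\operatorname{res}(w_i)$ for all $i$, then an output with $\operatorname{res}(w_i)\le\epsilon$ is produced within $C(1+\nu)\log(2+\delta_0/\epsilon)$ evaluations.*

*Proof.* Let $d_i=\operatorname{dist}_{\mathcal M}(w_i,\mathcal T^{-1}(0))\le R_0$. Let $N_i$ count the evaluations up to output $i$, so that $N_0=1$.

By (5), the first epoch of stage $i$ has length at most $1+4d_{i-1}/\delta_i$. By Proposition 2, an epoch of length $m$ is followed within the stage by one of length at most $m-\lfloor m/\kappa\rfloor$. The stage therefore ends with two epochs of equal length less than $\kappa$. Before the last epoch, each length is at most $1-1/(2\kappa)$ times its predecessor. Using (5) again, we obtain

$$
N_i-N_{i-1}\le C\Big(1+\frac{d_{i-1}}{\delta_i}\Big),\qquad\operatorname{res}(w_i)\le\sqrt{8\kappa}\,\delta_i . \tag{14}
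$$

The second inequality also holds for $i=0$.

(a) Since $\delta_0\le2R_0$, summation gives $N_{i+1}\le CR_0/\delta_i$. If $N_i\le N<N_{i+1}$, then $\delta_i\le CR_0/N$, and (14) applies.

(b) The hypothesis gives $\|\widehat{\mathcal T}w-\widehat{\mathcal T}w'\|\le L'|w-w'|$ for some $L'$. The outputs are thus bounded and have a cluster point $w^\infty$. Since $\operatorname{res}(w_i)\to0$ and the graph of $\mathcal T$ is closed, $w^\infty$ is a zero.

The sequence $|w_i-w^\infty|$ is nonincreasing and tends to zero along a subsequence, so it tends to zero. Hence $\widehat{\mathcal T}w_i\to w^\infty$ and $d_i\to0$. By (14),

$$
\delta_iN_i\le C(i+1)\delta_i+C\sum_{l=1}^i2^{l-i}d_{l-1}\longrightarrow0 .
$$

For $N_i\le N<N_{i+1}$, this gives $N\operatorname{res}(w_i)\le C\delta_{i+1}N_{i+1}\to0$.

(c) By (14), each stage costs at most $C(1+\nu)$ evaluations, and $C\log(2+\delta_0/\epsilon)$ stages suffice. ∎

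**Remark 1.** The proofs of Propositions 1 and 2 and Theorems 1, 2 and 3(a) use only that $F$ is nonexpansive, has a fixed point, and $\theta\in[\frac12,1]$. With $\theta=1$, they apply to the Cesàro means $(Fw+\dots+F^mw)/m$ of any such map on a Hilbert space. Restarting the means in Baillon's theorem thus yields a point with $\|w-Fw\|=O(1/N)$.

## 3 Iteration complexity of the restarted ergodic PR splitting method

For COP (1), define

$$
\mathcal Tw=\begin{pmatrix}\partial f_1(y)+B_1^*x\\ \partial f_2(z)+B_2^*x\\ c-B_1y-B_2z\end{pmatrix},\qquad
\mathcal M=\begin{bmatrix}\sigma B_1^*B_1+\mathcal T_1&0&B_1^*\\0&\mathcal T_2&0\\B_1&0&\sigma^{-1}\mathcal I\end{bmatrix}.
$$

The operator $\mathcal T$ is maximal monotone, and its zeros are the KKT points. For $l=1,2$, let $\Sigma_{f_l}\succeq0$ be a self-adjoint operator, possibly zero, for which $f_l-\frac12\|\cdot\|^2_{\Sigma_{f_l}}$ is convex. We work under the two assumptions of [5].

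**Assumption 1.** COP (1) has a KKT point $w^*$.

**Assumption 2.** $\Sigma_{f_l}+B_l^*B_l+\mathcal T_l\succ0$ for $l=1,2$.

**Proposition 3** ([17]; see also [5, Proposition 2]). *Under Assumption 2, $\mathcal M$ is an admissible preconditioner for $\mathcal T$, and $(\mathcal M+\mathcal T)^{-1}$ is Lipschitz continuous. Moreover, Steps 1–3 of Algorithm 1 compute $\bar w^t=\widehat{\mathcal T}w^t$.*

The results of Section 2 now give the main statement for convex optimization.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\rho\in[1,2]$. Let $\hat w$ be either the final point of Algorithm 1 with the schedule of Theorem 1 or Theorem 2, or the latest output of Algorithm 2. If $N$ iterations have been performed, then*

$$
\|\mathcal R(\hat w)\|\le\operatorname{dist}(0,\mathcal T\hat w)\le\frac{C\sqrt{\|\mathcal M\|}\ \|w^{[0]}-w^*\|_{\mathcal M}}{N}.
$$

*The outputs of Algorithm 2 converge to a KKT point, and their KKT residual is $o(1/N)$.*

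*Proof.* If $e\in\partial f_1(y)+B_1^*x$, then $y=\operatorname{Prox}_{f_1}(y-B_1^*x+e)$. The first block of $\mathcal R(w)$ therefore has norm at most $\|e\|$. The second block is treated in the same way, and the third equals that of $\mathcal Tw$. This proves the first inequality.

In each case, $\hat w=\widehat{\mathcal T}w$ for a point $w$ with $\operatorname{res}(w)\le CR_0/N$. Since $\mathcal M(w-\hat w)\in\mathcal T\hat w$, we have $\operatorname{dist}(0,\mathcal T\hat w)\le\sqrt{\|\mathcal M\|}\operatorname{res}(w)$. The last assertion follows from Theorem 3(b). ∎

**Remark 2.** The primal-dual hybrid gradient method is a linearized ADMM with $\rho=1$ [6], so Corollary 1 covers its restarted averages as well. The bound in Theorem 3(c) depends linearly on the error-bound constant, as do those for restarted averages on linear programs [2] and restarted Halpern iterations [8].

## 4 Lower bounds for prescribed restart schedules

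We now show that both the number of restarts in Theorem 2 and the shortening of the epochs are needed.

**Theorem 4.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Fix $\rho\in[1,2]$ and epoch lengths $m_1,\dots,m_K$, and take $\sigma=1$ and $\mathcal T_1=\mathcal T_2=0$. For each of (a) and (b), there are an initial point and an instance of (1) for which the stated bound holds at both $w=w^{[K]}$ and $w=\widehat{\mathcal T}w^{[K]}$. The instance satisfies Assumptions 1 and 2, with $f_1$ piecewise linear, $f_2=0$, $\|\mathcal M\|=2$ and $R_0>0$.*

*(a) $\|\mathcal R(w)\|\ge c_0^KR_0/\sqrt N$.*

*(b) If $m:=m_K=\max_jm_j$, then*

$$
\|\mathcal R(w)\|\ge c_0R_0\Big(\frac1{\sqrt{mN}}+\frac{\sqrt m}N\Big)\ge\frac{2c_0R_0}{N^{3/4}} .
$$

By (a), a uniform $O(1/N)$ bound requires $K=\Omega(\log N)$. By (b), fixed-frequency restarts cannot improve on $N^{-3/4}$, and doubling the epoch lengths cannot improve on $N^{-1/2}$. As in [7], the instance depends on the horizon.

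We first reduce the construction to finite monotone data. Let $\mathbb H$ be a Euclidean space, and let $\Gamma\subset\mathbb H\times\mathbb H$ be a finite monotone set containing a pair $(p^*,0)$. Its resolvent is $J(p+g)=p$ for $(p,g)\in\Gamma$, which is well defined by monotonicity. We say that $\Gamma$ *supports a run* $u^{[0]},\dots,u^{[K]}$ if the restarted iteration with $J$ in place of $\widehat{\mathcal T}$ stays in the domain of $J$, including at $u^{[K]}$.

**Lemma 1.** *If $\Gamma$ supports a run, then there is an instance of the form described in Theorem 4 with $R_0=\sqrt2\|u^{[0]}-p^*\|$ and*

$$
\|\mathcal R(w)\|\ge\|u^{[K]}-Ju^{[K]}\|/\sqrt3\qquad\text{for }w\in\{w^{[K]},\widehat{\mathcal T}w^{[K]}\}.
$$

*Proof.* Take $\mathbb X=\mathbb Y=\mathbb H^2$, $\mathbb Z=\mathbb H$, $B_1=\mathcal I$, $B_2z=(-z,0)$, $c=0$ and $f_2=0$. Then Assumption 2 holds and $\|w\|_{\mathcal M}=\|y+x\|$. Let $f_1$ be the Fitzpatrick function [10] of $\Gamma$:

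$$
f_1(y',y'')=\max_{(p,g)\in\Gamma}\{\langle g,y'\rangle+\langle p,y''\rangle-\langle p,g\rangle\}.
$$

By monotonicity, the maximum at $(p,g)\in\Gamma$ is attained by that same pair. Thus $(g,p)\in\partial f_1(p,g)$, and $\operatorname{Prox}_{f_1}(u,u)=(p,g)$ for $u=p+g$.

If $y+x=(u,-u)$, then Steps 1–3 give

$$
\bar w=\big((p,g),\ p+g,\ (0,-p-g)\big),\qquad\bar y+\bar x=(p,-p). \tag{15}
$$

Algorithm 1, started with $y+x=(u^{[0]},-u^{[0]})$, therefore reproduces the run. The point (15) with $(p,g)=(p^*,0)$ is a KKT point, which gives the value of $R_0$.

The average $w^{[K]}$ has the form (15) with $p=u^{[K]}$ and some $g\in\mathbb H$. Its third residual block has norm $\sqrt2\|g\|$. Its first block is $(p,g)-\operatorname{Prox}_{f_1}(p,p+2g)$. Comparison with $\operatorname{Prox}_{f_1}(p,p)=(Jp,p-Jp)$ shows that this block has norm at least $\|p-Jp\|-2\|g\|$. Hence $\|p-Jp\|\le\sqrt3\|\mathcal R(w^{[K]})\|$.

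At $\widehat{\mathcal T}w^{[K]}$, the third block has norm $\sqrt2\|u^{[K]}-Ju^{[K]}\|$. ∎

The runs are built from slow spirals. Identify $\mathbb C$ with $\mathbb R^2$; in the rest of this section, $|\cdot|$ is the complex modulus. If $\operatorname{Re}a\ge0$, multiplication by $a$ is monotone. Its resolvent, relaxed step and epoch of length $l$ are multiplication by

$$
J_a=\frac1{1+a},\qquad\zeta_a=1-\rho aJ_a,\qquad e_l(a)=\frac{J_a}l\sum_{t=0}^{l-1}\zeta_a^t .
$$

All three have modulus at most one.

**Lemma 2.** *There are absolute constants $C_2$ and $\gamma_0\in(0,1/200]$, with $C_2\gamma_0^2\le\log2$, such that for $m\ge1$, $0<\gamma\le\gamma_0$ and $a=(\gamma_0\gamma^2+\mathrm i\gamma)/m$,*

$$
|e_m(a)|\le\Big(1-\frac{\gamma^2}{100}\Big)|\zeta_a|^{m-1},\qquad|e_l(a)|\ge\exp\Big(-\frac{C_2\gamma^2l}m\Big)\quad(1\le l\le m).
$$

*Proof.* As functions of $b=la$, the quantities $J_a$, $\zeta_a^t$ for $0\le t\le l$, and $e_l(a)$ equal $1+O(|b|)$ near zero, uniformly in $l$ and $\rho$. Hence $\log e_l(a)$ and $G_l:=\log(e_l(a)\zeta_a^{1-l})$ are holomorphic and uniformly bounded on a fixed disc in $b$. They vanish at zero and are real on the real axis.

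Cauchy's estimates bound their Taylor coefficients and remainders uniformly. In particular, $\log|e_l(a)|=O(|\operatorname{Re}b|+|b|^2)$, which gives the second inequality.

For the first, use the expansions

$$
\log\zeta_a=-\rho a+\frac{\rho(2-\rho)}2a^2+\cdots,\qquad\log\Big(\frac1m\sum_{t=0}^{m-1}\exp(tx)\Big)=\frac{m-1}2x+\frac{m^2-1}{24}x^2+\cdots .
$$

The coefficient of $a^2$ in $G_m$ is

$$
\frac12-\frac{\rho(2-\rho)(m-1)}4+\frac{\rho^2(m^2-1)}{24}\ge\frac{m^2-6m+17}{24}\ge\frac{m^2}{51}.
$$

Thus $\operatorname{Re}G_m\le-\gamma^2/51+C\gamma_0\gamma^2\le-\gamma^2/60$ when $\gamma_0$ is small enough. Finally, $\exp(-\gamma^2/60)\le1-\gamma^2/100$. ∎

For the values of $a$ in Lemma 2, we also have $|a|\le1/m$, $|J_a|\ge1/2$ and $|\zeta_a|^{m-1}\ge|e_m(a)|\ge1/2$.

*Proof of Theorem 4.* (a) Let $a_j=(\gamma_0^3+\mathrm i\gamma_0)/m_j$, and put

$$
q=\frac{\gamma_0^7}{2\cdot400^2},\qquad h_j=\sqrt{q^jm_j},\qquad s=q^{(K+1)/2}.
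$$

In $\mathbb H=\mathbb C^K\times\mathbb R$, take $u^{[0]}=(h_1,\dots,h_K,0)$ and $p^*=(0,\dots,0,-s)$.

We generate the run and $\Gamma$ together. At an iterate $u$ of epoch $j$, record the pair $(p,g)$ with $g=u-p$, where $p_l=J_{a_l}u_l$ for $l\le j$ and the other coordinates of $p$ equal those of $u$. Thus $g=(a_1p_1,\dots,a_jp_j,0,\dots,0)$, and coordinate $l$ stays at $h_l$ until epoch $l$ begins.

At $u=u^{[K]}$, record one more pair, regarded as epoch $K+1$. It has $p_l=J_{a_l}u_l$ for $l\le K$, last coordinate $-s$, and $g=u-p$. Finally, add $(p^*,0)$.

We check that $\Gamma$ is monotone. This is immediate for two pairs of the same epoch, and for a recorded pair together with $(p^*,0)$. Let $(p,g)$ and $(p',g')$ belong to epochs $i<j$, and put $\ell_i=|J_{a_i}||\zeta_{a_i}|^{m_i-1}h_i\ge h_i/4$. By Lemma 2,

$$
|p_i|\ge\ell_i,\qquad|p_i'|\le|J_{a_i}||e_{m_i}(a_i)|h_i\le(1-\gamma_0^2/100)\ell_i .
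$$

The coordinates contribute to $\langle g-g',p-p'\rangle$ as follows.

- Each coordinate $l<i$ contributes a nonnegative amount.
- Coordinate $i$ contributes $(\operatorname{Re}a_i)|p_i-p_i'|^2\ge2q^{i+1}$.
- Each coordinate $i<l\le K$ contributes either zero or $\langle a_lp_l',p_l'-h_l\rangle\ge-|a_l|h_l^2\ge-q^l$.
- The last coordinate contributes at least $-s^2=-q^{K+1}$.

Since $q\le1/2$, the total is nonnegative. Moreover, $\|u^{[0]}-p^*\|^2\le N$ and $\|u^{[K]}-Ju^{[K]}\|\ge s\ge q^K$. Lemma 1 gives (a) for any $c_0\le q/3$.

(b) Let $\gamma=\gamma_0\sqrt{m/N}$, and write the number $a$ of Lemma 2 as $\alpha+\mathrm i\omega$. Run the scalar iteration for $a$ from $1$, and let $\phi_j=\prod_{l\le j}e_{m_l}(a)$ be its restart points. In $\mathbb H=\mathbb C\times\mathbb R$, record $((p,0),(ap,0))$ for each resolvent value $p$ of this run.

Lemma 2 gives $|\phi_K|\ge\exp(-C_2\gamma^2N/m)\ge1/2$. Since no epoch is longer than the last, every recorded $p$ satisfies

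$$
|p|\ge\ell:=|J_a||\zeta_a|^{m-1}|\phi_{K-1}|\ge|J_a||\phi_K|\ge1/4 .
$$

Put $p'=\phi_K/(1+\mathrm i\omega)$. Then

$$
1/4\le|p'|\le(1+\alpha)(1-\gamma^2/100)\ell\le(1-\gamma^2/200)\ell .
$$

With $s^2=\alpha\ell^2\gamma^2/200$, it follows that

$$
\langle ap-\mathrm i\omega p',p-p'\rangle=\alpha\langle p,p-p'\rangle\ge\alpha|p|(|p|-|p'|)\ge s^2 .
$$

We may therefore add $((p',-s),(\mathrm i\omega p',s))$ without losing monotonicity. We may also add $(p^*,0)$ with $p^*=(0,-s)$, since its monotonicity products with the other pairs are $\alpha|p|^2$ and $0$.

The resulting set supports the run from $u^{[0]}=(1,0)$. We have $\|u^{[0]}-p^*\|^2\le2$ and

$$
\|u^{[K]}-Ju^{[K]}\|^2=\omega^2|p'|^2+s^2\ge\frac1C\Big(\frac1{mN}+\frac m{N^2}\Big).
$$

Lemma 1 gives (b), after decreasing $c_0$ if necessary. ∎

**Remark 3.** Table 1 compares these results with the closest earlier bounds.

**Table 1** Worst-case KKT residual after $N$ iterations, without an error bound

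| Source | Scheme | KKT residual |
|---|---|---|
| [5, 6] | Ergodic, no restart | $O(N^{-1/2})$ |
| [7] | Ergodic, no restart, $\rho=1$ | $\Omega(N^{-1/2})$ |
| [17] | Halpern anchoring | $O(N^{-1})$ |
| Theorem 4(a) | Ergodic, $K$ prescribed epochs | $\Omega(c_0^KN^{-1/2})$ |
| Theorem 4(b) | Ergodic, prescribed nondecreasing lengths | $\Omega(N^{-3/4})$ |
| Corollary 1 | Ergodic, $O(\log N)$ shrinking epochs | $O(N^{-1})$ |

## 5 Conclusion

Restarting from the uniform average improves the worst-case KKT residual of the ergodic PR splitting method from order $N^{-1/2}$ to the optimal order $N^{-1}$. It does so under the same assumptions that give ergodic convergence. The improvement comes from shrinking epochs, which a threshold rule produces automatically. Among prescribed schedules, logarithmically many restarts are necessary and sufficient.

The best constant $\kappa$ in Proposition 2 remains unknown, and we do not know whether simply halving the epoch lengths suffices. We have not tested Algorithm 2 numerically.
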